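# On Channels with Action-Dependent States: Adaptive Actions and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a channel with action-dependent states, the encoder first takes actions that generate the state sequence, and then transmits with non-causal knowledge of that sequence. Ahmadi and Simeone studied the trade-off among rate, state distortion and cost under a common reconstruction (CR) constraint, assuming non-adaptive actions and no feedback. This paper removes the two assumptions in turn, for finite alphabets. First, the actions may adapt to past states at a rate $\rho$, and the trade-off is found in single-letter form for every channel and every $\rho$. The Ahmadi–Simeone expression proves to be exact for unrestricted adaptation, while for $\rho=0$ it is in general only an upper bound. Second, output feedback is added. It yields at most $\rho$ bits beyond the formula without feedback, and this bound is best possible. Adaptation and feedback, neither of which alone changes the ordinary capacity, can together raise it from at most $\log L+2$ to exactly $L$ bits. Finally, when an arbitrary channel is accompanied by enough copies of one fixed binary-input channel and $\rho\ge\log|\mathcal S|$, the trade-off with feedback is determined exactly, both with and without CR. For a general unaccompanied channel with both adaptation and feedback, only bounds are obtained.

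## I. Introduction

Weissman [1] introduced a two-phase model in which the encoder shapes the channel state through message-dependent actions before choosing the channel input. Ahmadi and Simeone [2] required the decoder to estimate the state as well, subject to Steinberg's common reconstruction (CR) constraint [3], under which the encoder must be able to reproduce the estimate. For non-causal state knowledge, [2, Proposition 2] gives the capacity-distortion-cost function as

$$\max\ I(U;Y)-I(U;S|A),\tag{1}$$

where the estimate is a function of $U$.

Several related results are available. Reference [4] found that decoding the channel input imposes an additional "two-stage coding condition". Reference [5] solved the CR problem with non-adaptive actions and an extra private message, in both the discrete and the Gaussian case. Choudhuri and Mitra [6], [7] let the actions depend on past states. They showed that this does not increase the ordinary capacity, but can improve state estimation when the channel encoder is causal or strictly causal. Feedback does not increase the capacity of the Gel'fand–Pinsker channel [8], although it can under one-step state lookahead [9]. For state estimation with feedback and non-causal state knowledge, upper and lower bounds are given in [10].

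Here we extend the CR problem of [2] to adaptive actions and to feedback. All alphabets are finite. Adaptation at rate $\rho$ means that each message can lead to at most $2^{n\rho}$ action sequences. The results are as follows.

1. Without feedback, the trade-off for every channel and every $\rho$ is (1) with the added constraint $I(U;S|A)-I(U;Y|A)\le\rho$ (Proposition 2). Thus (1) is exact for a larger class of codes than that of [2], and is not always achievable within the class of [2]. The endpoint $\rho=0$ is a special case of the model solved in [5], and we claim no novelty for it.
2. With feedback, the rate exceeds this formula by at most $\rho$. It is also at most the maximum of
$$I(U;Y)-I(U;S|A)+I(X;Y|U,S)\tag{2}$$
(Proposition 5).
3. Append to any channel sufficiently many copies of a fixed channel of capacity one bit, and let $\rho\ge\log|\mathcal S|$. Apart from one bit per copy, the trade-off is then exactly (1) without feedback and exactly the maximum of (2) with feedback. With feedback, an exact formula also holds without the CR constraint (Proposition 7).
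4. The bound $\rho$ on the feedback gain cannot be improved. Moreover, adaptation and feedback together can increase the ordinary capacity exponentially (Proposition 9).

## II. Transmission of Data and State with Adaptive Actions

This section treats the problem without feedback. Sec. II-A defines the codes, Sec. II-B gives the trade-off, and Sec. II-C evaluates it in an example.

### A. System Model

A channel consists of finite alphabets $\mathcal A,\mathcal S,\mathcal X,\mathcal Y,\hat{\mathcal S}$, probability mass functions (pmfs) $p(s|a)$ and $p(y|x,s,a)$, a cost $\gamma:\mathcal A\times\mathcal X\to[0,\infty)$, and a distortion metric $d:\mathcal S\times\hat{\mathcal S}\to[0,D_{max}]$. Logarithms are in base two.

**Definition 1.** For $0\le\rho<\infty$, an $(n,R,D,\Gamma,\rho,\epsilon)$ code has a message $M$, uniform on a set of size at least $2^{n(R-\epsilon)}$, and the following deterministic maps:

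- action encoders $A_i=g_{1i}(M,S^{i-1})$, which produce at most $2^{n\rho}$ different sequences $A^n$ for each message;
- channel encoders $X_i=g_{2i}(M,S^n)$;
- decoders $\hat M=h_1(Y^n)$ and $\hat S^n=h_2(Y^n)$;
- a reconstruction function $\psi(M,S^n)\in\hat{\mathcal S}^n$.

Given $(M,S^{i-1})$, the state $S_i$ has pmf $p(\cdot|A_i)$. Given $(M,S^n,Y^{i-1})$, the output $Y_i$ has pmf $p(\cdot|X_i,S_i,A_i)$. The code must satisfy

$$\Pr[\hat M\ne M]\le\epsilon,\qquad \frac1n\sum_{i=1}^n\mathrm E[d(S_i,\hat S_i)]\le D+\epsilon,\qquad \frac1n\sum_{i=1}^n\mathrm E[\gamma(A_i,X_i)]\le\Gamma+\epsilon,$$

together with the CR constraint

$$\Pr[\psi(M,S^n)\ne h_2(Y^n)]\le\epsilon.\tag{3}$$

A rate $R\ge0$ is achievable if such codes exist for every $\epsilon>0$ and all large $n$. The largest achievable rate, when there is one, is denoted by $C(D,\Gamma,\rho)$.

The value $\rho=0$ gives the non-adaptive actions of [2], and $\rho\ge\log|\mathcal A|$ leaves adaptation unrestricted. In [2], $\psi$ is written as a function of $S^n$ alone. We let it use the message, which the encoder knows and on which the codewords of [2] depend. All upper bounds below hold under either convention.

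### B. Capacity-Distortion-Cost Function

Let $\mathcal P(D,\Gamma)$ be the set of pmfs

$$p(a)\,p(s|a)\,p(u,x|a,s)\,p(y|x,s,a)$$

such that $U$ is finite, $A$ is a function of $U$, $\mathrm E[\gamma(A,X)]\le\Gamma$, and $\mathrm E[d(S,\phi(U))]\le D$ for some function $\phi$. Including $A$ in $U$ does not change the maximum in (1). Define

$$r=I(U;Y)-I(U;S|A),\qquad \Delta=I(U;S|A)-I(U;Y|A).$$

With $\Lambda=H(Y|U)+H(S|A)-H(S|U)$, we have

$$r=H(Y)-\Lambda,\qquad \Delta=\Lambda-H(Y|A),\qquad r+\Delta=I(A;Y).\tag{4}$$

A maximum over the empty set is taken to be $-\infty$.

**Proposition 2.** *Without feedback, a rate $R\ge0$ is achievable if and only if*

$$R\le F(D,\Gamma,\rho):=\max\{\,r:\ p\in\mathcal P(D,\Gamma),\ \Delta\le\rho\,\}.\tag{5}$$

*It suffices to take $|\mathcal U|\le|\mathcal A||\mathcal S||\mathcal X|+2$.*

**Remark 3.** Write $F^*(D,\Gamma)$ for the maximum in (5) without the constraint on $\Delta$. This is expression (1). If $r\ge0$, then $\Delta\le\min\{\log|\mathcal A|,\log|\mathcal S|\}$, so $F^*$ is the exact trade-off once $\rho$ reaches this value. At $\rho=0$ the constraint is a two-stage coding condition in the sense of [4]. If $D\ge D_{max}$, any pmf with $\Delta>0$ is improved by taking $U=A$, by (4). The constraint is then inactive, which recovers the capacity results of [1] and [7].

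The scheme behind (5) is as follows. Identifying the codeword $U^n$ takes $I(U;S|A)$ bits per symbol, of which the current output block supplies $I(U;Y|A)$. The deficit $\Delta$ is carried by the actions of the next block, and the blocks are decoded backwards. The use of later actions to describe earlier states comes from [6]. Appendix A contains the full proof.

### C. An Example

Let $\mathcal A=\{0,1,\dots,k\}$, let $X$ be binary, and let $S$ be a uniform bit whatever the action. The output is $Y=X$ if $A=0$, and $Y=A+1$ otherwise. We take Hamming distortion, $D=0$, and no cost constraint.

Put $t=\Pr[A\neq0]$, and let $H_b$ be the binary entropy function. Since $S$ is a function of $U$,

$$I(U;S|A)=1,\qquad I(U;Y|A)\le1-t,\qquad I(U;Y)\le H_b(t)+1-t+t\log k.$$

Equality holds for $U=(A,S)$, $X=S$ and equiprobable nonzero actions. Hence

$$C=H_b(t)+t\log\frac k2,\qquad t=\min\Big\{\rho,\frac{k}{k+2}\Big\}.$$

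The rate grows from $0$ at $\rho=0$ to $F^*=\log(k+2)-1$. The achievability claim of [2, Proposition 2], which is made for $\rho=0$, therefore needs the constraint in (5).

This can also be seen directly by deleting the action $0$ and taking $k\ge3$. With non-adaptive actions, $Y^n$ is then independent of $S^n$, so no distortion below $1/2$ is possible. Yet (1) equals $\log k-1>0$ at $D=0$.

## III. Transmission of Data and State with Adaptive Actions and Feedback

We now let the channel encoder observe past outputs. After the model in Sec. III-A, Sec. III-B gives upper bounds for all channels. Sec. III-C gives matching codes for channels with an appended component, and Sec. III-D determines how large the gain can be.

### A. System Model

**Definition 4.** A code with feedback is as in Definition 1, with channel encoders $X_i=g_{2i}(M,S^n,Y^{i-1})$. The largest achievable rate is denoted by $C_{fb}(D,\Gamma,\rho)$. A code with feedback and *without CR* is defined in the same way, with (3) omitted.

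All actions are still taken before any output is produced, and $\psi$ does not use the feedback. Allowing $\psi$ to depend on $Y^n$ is equivalent to omitting (3).

### B. Upper Bounds

For every pmf in $\mathcal P(D,\Gamma)$, expanding in entropies gives

$$r+I(X;Y|U,S)=I(A,S,X;Y)-H(S|A)+H(S|U,Y).\tag{6}$$

Let $G(D,\Gamma)$ be the maximum of (6) over $\mathcal P(D,\Gamma)$. The right side shows that $U$ may be replaced by $(A,\phi(U))$. Define also

$$G_0(D,\Gamma)=\max\ I(A,S,X;Y)-I(S;\hat S,Y|A),\tag{7}$$

where the maximum is over the pmfs $p(a)p(s|a)p(x|a,s)p(y|x,s,a)p(\hat s|a,s,y)$ with $\mathrm E[d(S,\hat S)]\le D$ and $\mathrm E[\gamma(A,X)]\le\Gamma$.

**Proposition 5.** *Every rate achievable with feedback satisfies*

$$R\le\min\{F(D,\Gamma,\rho)+\rho,\ G(D,\Gamma)\}.\tag{8}$$

*Every rate achievable with feedback and without CR satisfies $R\le G_0(D,\Gamma)$.*

**Remark 6.** At $\rho=0$, Propositions 2 and 5 show that feedback changes no point of the CR trade-off. The bounds $G$ and $G_0$ subtract the information revealed about the state from $I(A,S,X;Y)$. Similar accounting is used for channels without actions in [10], [11].

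The proof is given in Appendix B.

### C. Capacity-Distortion-Cost Function with Appended Swap Channels

The *swap channel* has a binary action $A'$, a state $B$ that is a uniform bit whatever the action, a binary input $X'$, and output

$$Z=\begin{cases}(B,X')&\text{if }A'=1,\\ (X',B)&\text{if }A'=0.\end{cases}$$

It is a two-cell memory with one stuck cell [12], whose position is chosen by the action. Its capacity is one bit, and by (8) this remains so with adaptation and feedback.

The *$N$-augmented channel* is a given channel used in parallel with $N$ independent swap channels. Cost and distortion refer only to the given channel, as do $F^*$, $G$ and $G_0$ in the next statement.

**Proposition 7.** *Consider any channel and any $N>|\mathcal S|\lceil\log|\mathcal X|\rceil+\log|\mathcal S|$. On the $N$-augmented channel, a rate $R\ge0$ is achievable*

*(i) without feedback for any given $\rho$, or with feedback for $\rho=0$, if and only if $R\le N+F^*(D,\Gamma)$;*

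*(ii) with feedback for $\rho\ge\log|\mathcal S|$, if and only if*

$$R\le N+\max_{\mathcal P(D,\Gamma)}\big[I(U;Y)-I(U;S|A)+I(X;Y|U,S)\big]=N+G(D,\Gamma);$$

*(iii) with feedback and without CR for $\rho\ge\log|\mathcal S|$, if and only if $R\le N+G_0(D,\Gamma)$.*

**Remark 8.** For a channel without actions and without constraints, $G=\max_{p(x|s)}I(X;Y|S)$. In case (ii), a Gel'fand–Pinsker channel thus performs as if its state were known to the decoder, while every swap channel still delivers its full bit. The same rate is obtained in [13] from non-signaling correlations, whereas the resources used here are classical.

Part (ii) also shows that $G$ is the best possible additive bound. Indeed, any general upper bound on $C_{fb}$ for unrestricted adaptation that grows by at most one bit per appended swap channel must be at least $G$. This viewpoint parallels the potential capacities of [14].

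In the scheme for (ii), the swap channels form a table with one entry for each value of the state. The actions make entry $S_i$ the stuck one, and $X_i$ is chosen to agree with that entry up to a known shift. After seeing the outputs, the encoder fills the other entries with inputs that are plausible under the other states. The decoder can then test a candidate message against the table without knowing the state. Appendix C gives the details.

### D. Two Examples on the Size of the Gain

In this subsection there is no distortion or cost constraint. By Remark 3, $C=F^*$ for every $\rho$.

**Proposition 9.** *(a) For every $\rho\ge0$, the supremum of $C_{fb}-C$ over all channels equals $\rho$.*

*(b) For every integer $L\ge2$, there is a channel whose capacity is at most $\log L+2$ with adaptive actions alone or with feedback alone, and is exactly $L$ with unrestricted adaptation and feedback together.*

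*Proof:* (a) The upper bound follows from (8). For the lower bound, fix an integer $\sigma\ge2$ with $\log\sigma\ge\rho$. Consider the channel without actions in which $S$ is uniform on $\{1,\dots,\sigma\}$, $X\in\{0,1\}^\ell$, and $Y=(Y(1),\dots,Y(\sigma))$. Here $Y(S)=X$, and the other entries are independent uniform $\ell$-bit words. A uniform $X$ and a constant $U$ give $G\ge\ell$.

To bound $F^*$, we may assume $X=f(U,S)$. Indeed, $X$ can be written as a function of $(U,S)$ and a finite variable independent of $(U,S)$, and adding that variable to $U$ does not decrease $r$. Then (6) gives $r\le\ell-\log\sigma+H(S|U,Y)$. The state lies in the set $\{s:Y(s)=f(U,s)\}$, whose expected size is at most $1+\sigma2^{-\ell}$. By Jensen's inequality,

$$G-F^*\ge\log\sigma-\log(1+\sigma2^{-\ell}).$$

Now augment this channel as in Proposition 7. Use the code of (ii) for a fraction $\rho/\log\sigma$ of the time and the non-adaptive code of (i) for the rest. The adaptation rate is at most $\rho$. The gain over $C=N+F^*$ is $(G-F^*)\rho/\log\sigma$, and its lower bound tends to $\rho$ as $\ell\to\infty$.

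(b) Let $\mathcal T$ be the set of $L$-tuples of distinct $L$-bit words. The channel has two parallel components.

- The first has no action. Its state $S$ is uniform on $\mathcal T$, its input $X$ is an $L$-bit word, and $Y=X\oplus S(J)$. The index $J$ is independent noise, uniform on $\{1,\dots,L\}$.
- The second has an action $A'\in\mathcal T$, a uniform $L$-bit state $B$, an input $X'\in\{1,\dots,L\}$, and output $Z=B\oplus A'(X')$.

To send $L$-bit words $M_1,\dots,M_{n-1}$, set $A'_{i+1}=S_i$ and $X_i=M_i\oplus B_{i+1}$. The feedback reveals $J_i$, and the encoder sets $X'_{i+1}=J_i$. Then

$$Y_i\oplus Z_{i+1}=M_i,$$

so rate $L$ is achievable with zero error.

For the upper bounds we use Lemma 10 in Appendix C, by which the second component adds at most $c=\log L$ to each of $F^*$ and $G$. The first component has $G\le\max I(S,X;Y)\le L-\log L$. Hence $C_{fb}=L$.

For the first component we also have

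$$H(Y|U)\ge H(Y|U,J)=\frac1L\sum_{j=1}^LH(X\oplus S(j)|U)\ge\frac{H(S|U)-L}{L},$$

because $X$ and the $L$ words $X\oplus S(j)$ determine $S$. Moreover, $H(S)=\sum_{j=0}^{L-1}\log(2^L-j)\ge L(L-1)$. Using $I(U;S)\ge I(U;S)/L$, we get

$$H(Y|U)+I(U;S)\ge\frac{H(S)}L-1\ge L-2.$$

Thus $F^*\le2$ for the first component, and $F^*\le\log L+2$ for the whole channel. Propositions 2 and 5 complete the proof. ∎

## Concluding Remarks

Without feedback, the CR trade-off has been determined for every finite channel and every rate of adaptation, with expression (1) as its fully adaptive endpoint. Feedback helps only when the actions adapt, and it can then be worth up to one bit per bit of adaptation. With enough appended swap channels and $\rho\ge\log|\mathcal S|$, its effect is exactly to add $I(X;Y|U,S)$ to the objective. We have not determined $C_{fb}$ for a general channel with $\rho>0$, for which (5) and (8) give lower and upper bounds.

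## Appendix A: Proof of Proposition 2

### Converse

Take a code, let $K=\psi(M,S^n)$, and let $\delta$ denote quantities that vanish as $n\to\infty$ and $\epsilon\to0$. There are at most $|\mathcal Y|^n/(1-\epsilon)$ messages, so Fano's inequality and (3) give

$$H(M,K|Y^n)\le n\delta.\tag{9}$$

By (3), the average distortion between $S^n$ and $K$ is at most $D+\delta$. Since $A_i$ is a function of $(M,S^{i-1})$,

$$H(S^n|M)=\sum_{i=1}^nH(S_i|A_i).\tag{10}$$

Put $W=K$ and $U_i=(M,W,S^{i-1},Y_{i+1}^n)$. Both $A_i$ and $K_i$ are functions of $U_i$. Without feedback the outputs are independent given $(M,S^n)$, so $U_i-(A_i,S_i,X_i)-Y_i$ is a Markov chain. Telescoping $H(S^i,Y_{i+1}^n|M,W)$ over $i$ gives

$$H(Y^n|M,W)-H(S^n|M,W)=\sum_{i=1}^n\big[H(Y_i|U_i)-H(S_i|U_i)\big].\tag{11}$$

Let $Q$ be an independent uniform time index. Set $U=(U_Q,Q)$, $(A,S,X,Y)=(A_Q,S_Q,X_Q,Y_Q)$ and $\phi(U)=K_Q$. The resulting pmf lies in $\mathcal P(D+\delta,\Gamma+\delta)$. As $W$ is a function of $(M,S^n)$, equations (10) and (11) yield

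$$H(W,Y^n|M)=H(S^n|M)-H(S^n|M,W)+H(Y^n|M,W)=n\Lambda.\tag{12}$$

By (9), (12) and (4),

$$H(M)=H(M,W,Y^n)-n\Lambda\le n\big(H(Y)+\delta-\Lambda\big)=n(r+\delta).\tag{13}$$

We also have

$$n\Lambda\le H(A^n|M)+H(Y^n|A^n)+H(K|Y^n)\le n\big(\rho+H(Y|A)+\delta\big),\tag{14}$$

which says that $\Delta\le\rho+\delta$.

To bound $|\mathcal U|$, associate with each letter $u$ the pmf $p(a,s,x|u)$, the number $H(Y|U=u)-H(S|U=u)$, and the number $\mathrm E[d(S,\phi(u))|U=u]$. These vectors lie in an affine space of dimension $|\mathcal A||\mathcal S||\mathcal X|+1$. By Carathéodory's theorem, their mean is a convex combination of at most $|\mathcal A||\mathcal S||\mathcal X|+2$ of them. Keeping only those letters, with the new weights, preserves $r$, $\Delta$, the distortion and the cost. Compactness now allows $\delta\to0$, which proves $R\le F(D,\Gamma,\rho)$.

### Achievability

We use robust typicality, with parameters that increase from one step of a scheme to the next. From here on, $\delta$ vanishes with these parameters. We need two standard facts [15, Ch. 2–3].

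- **(T1)** Let $V^n\sim\prod_ip(v_i|w_i)$. For any $(w^n,z^n)$, the triple $(w^n,z^n,V^n)$ is typical with probability at most $2^{-n(I(V;Z|W)-\delta)}$. If $(w^n,z^n)$ is typical and $R'>I(V;Z|W)+\delta$, then with high probability at least one of $2^{nR'}$ independent draws gives a typical triple.
- **(T2)** A typical input to a memoryless channel is jointly typical with the output with high probability.

Whenever a search fails, the terminal concerned uses a fixed default.

*Strict inequalities.* Suppose first that $p\in\mathcal P(D,\Gamma)$ has $\Delta<\rho$ and $r>R\ge0$. Let $\eta>0$ be small.

- If $\Delta<0$, put $\rho_0=0$ and $R_1=I(U;S|A)+\eta$.
- If $\Delta\ge0$, put $\rho_0=\Delta+2\eta<\rho$ and $R_1=\max\{0,I(U;Y|A)-\eta\}$.

In both cases,

$$I(U;S|A)<\rho_0+R_1<I(U;Y)-R,\tag{15}$$

and either $R_1=0$ or $R_1<I(U;Y|A)$.

Use $\kappa$ blocks of length $n$ with independent codebooks. Each codebook has $2^{n(R+\rho_0)}$ sequences $a^n(\mu)$ drawn i.i.d. from $p(a)$. For each $\mu$, it has sequences $u^n(\mu,j,l)$ drawn independently from $\prod_ip(u_i|a_i(\mu))$, where $j\in[1,2^{n\rho_0}]$ and $l\in[1,2^{nR_1}]$.

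Let $j_0=1$. In block $b$, with message $m_b$, the actions are $a^n(\mu_b)$ for $\mu_b=(m_b,j_{b-1})$. Having seen the states of this block, the encoder finds the first pair $(j_b,l_b)$ whose codeword $u^n(\mu_b,j_b,l_b)$ is typical with them. In the second phase it sends a sequence $x^n$, chosen as a fixed function of $(u^n,s^n)$ so that the triple is typical. The function $\psi$ applies $\phi$ to $u^n$ symbol by symbol.

If $\rho_0>0$, the last index $j_\kappa$ must also be delivered. In this case $I(A;Y)=r+\Delta>0$. Since mutual information is convex in the channel, some deterministic rule $x(a,s)$ gives a memoryless channel from $A$ to $Y$ with positive capacity. We send $j_\kappa$ over it in $O(n)$ further uses, with a constant independent of $\kappa$. Both terminals output a fixed estimate during these uses. Given the message, all actions are determined by $(j_1,\dots,j_\kappa)$, so the adaptation constraint holds.

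The decoder works backwards. Knowing $j_b$, it looks for the unique $(\mu,l)$ such that $u^n(\mu,j_b,l)$ is typical with the output of block $b$. This gives $m_b$, $j_{b-1}$ and the state estimate. Note that $\mu_b$ is independent of the codebook of block $b$. There are three error events.

1. The encoder finds no pair, or the chosen sequences are not typical with the output. This has vanishing probability by (15), (T1) and (T2).
2. A codeword with $\mu\ne\mu_b$ passes the test. These codewords are independent of $j_b$ and of the output, so the probability vanishes by (15) and (T1).
3. The encoder succeeds, but $u^n(\mu_b,j_b,l')$ passes the test for some $l'\ne l_b$. Fix $l'$, and consider a modified encoder that skips all codewords $u^n(\mu_b,\cdot,l')$ and experiences the same channel noise. On the event in question, it produces the same $j_b$ and the same output. Its index and output are independent of the skipped codewords given $a^n(\mu_b)$. By (T1) and a union bound over $l'$, the probability is at most $2^{n(R_1-I(U;Y|A)+\delta)}$. If $R_1=0$, this event is empty.

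Fix codebooks for which the total error probability vanishes. When no error occurs, the two estimates agree, and the distortion and cost are at most $D+\delta+O(1/\kappa)$ and $\Gamma+\delta+O(1/\kappa)$. Since $d$ and $\gamma$ are bounded, taking $\kappa$ large shows that $R$ is achievable.

*Boundary cases.* Now suppose only that $\Delta\le\rho$ and $r\ge R\ge0$. For fixed $\rho$, the set of achievable triples $(R,D,\Gamma)$ is closed. We mix $p$ with a pmf $p^*$ of small weight $\theta$, recording the choice in $U$. Under such mixing $\Lambda$ is affine, so by (4) $r$ is concave and $\Delta$ is convex.

Suppose that $p(\cdot|x,s,a)\ne p(\cdot|x',s,a)$ for some $a,s,x,x'$ with $p(s|a)>0$. Let $p^*$ use the action $a$ and a uniform bit $U$, independent of $S$. The bit selects $x$ or $x'$ when $S=s$, and the input is fixed otherwise. Then $r^*=-\Delta^*>0$. The mixture satisfies the strict inequalities at rate $(1-\theta)R$, and we let $\theta\to0$.

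Otherwise the input has no effect on the output. Then $U-(A,S)-Y$ is a Markov chain and $\Delta=I(U;S|A,Y)\ge0$. If $\Delta>0$, let $p^*$ have the same $p(a)$ and $U=A$. Then $\Delta^*=0$ and $r^*=r+\Delta>r$, so the mixture again satisfies the strict inequalities.

If instead $\Delta=0$, then $U-(A,Y)-S$ is also a Markov chain. The conditional pmfs of $U$ therefore agree almost surely:

$$\Pi:=p_{U|A,S}(\cdot|A,S)=p_{U|A,Y}(\cdot|A,Y).$$

Since $U-\Pi-S$ is a Markov chain, the best estimate of $S$ from $\Pi$ has distortion at most $D$. Use an ordinary channel code from $A$ to $Y$ with typical codewords and rate approaching $I(A;Y)=r$, together with the cheapest input for each action. Once the message is decoded, both terminals compute the same $\Pi_i$, and hence the same estimate. ∎

## Appendix B: Proof of Proposition 5

Equations (9) and (10) remain valid with feedback.

For the first bound, put $W=(K,A^n)$ and $U_i=(M,W,Y^{i-1},S_{i+1}^n)$. This $U_i$ determines $A_i$ and $K_i$. It is a function of $(M,S^n,Y^{i-1})$, so $U_i-(A_i,S_i,X_i)-Y_i$ is a Markov chain. Identity (11) now follows by telescoping $H(Y^i,S_{i+1}^n|M,W)$. Hence (12) and (14) hold unchanged. In (13) we use instead

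$$H(M,W,Y^n)\le H(Y^n)+H(M,K|Y^n)+H(A^n|M)\le n\big(H(Y)+\delta+\rho\big).$$

This gives $R\le r+\rho+\delta$ and $\Delta\le\rho+\delta$. The cardinality and compactness argument of Appendix A yields $R\le F(D,\Gamma,\rho)+\rho$.

For the remaining bounds, let $K=\psi(M,S^n)$ under CR and $K=h_2(Y^n)$ without CR. In both cases (9) holds. Put $\hat S=K_Q$. The channel law gives

$$H(S^n,Y^n|M)=n\big[H(S|A)+H(Y|A,S,X)\big].$$

Since $A_i$ is a function of $(M,S^{i-1})$,

$$\begin{aligned}H(M,S^n,Y^n)&\le H(Y^n)+n\delta+\sum_{i=1}^nH(S_i|M,K,Y^n,S^{i-1})\\&\le n\big[H(Y)+\delta+H(S|A,\hat S,Y)\big].\end{aligned}$$

Subtracting, we obtain

$$R\le I(A,S,X;Y)-I(S;\hat S,Y|A)+\delta.\tag{16}$$

Under CR, $\hat S-(A,S,X)-Y$ is a Markov chain. Thus $U=(A,\hat S)$ defines a pmf in $\mathcal P(D+\delta,\Gamma+\delta)$, and the information terms in (16) equal (6). Without CR, replacing $p(\hat s|a,s,x,y)$ by $p(\hat s|a,s,y)$ changes neither (16) nor the constraints, and gives a pmf of the form used in (7). Compactness completes the proof in both cases. ∎

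## Appendix C: Proof of Proposition 7

### Converses and part (i)

**Lemma 10.** *Append to a channel an independent parallel component with action $A'$, a state $B$ whose pmf does not depend on $A'$, an input $X'$, and an output $Z\in\mathcal Z$ that is a function of $(A',B,X')$. Suppose that the component does not enter the cost or the distortion, and that each value of $(A',Z)$ is compatible with at most $2^\beta$ values of $B$. Then each of $F^*$, $G$ and $G_0$ increases by at most $c=\log|\mathcal Z|-H(B)+\beta$.*

*Proof:* Take an admissible pmf for the combined channel, and put $U'=(U,Z)$. Recall that $U$ determines $(A,A')$. Then

$$H(S,B|U)\le H(Z|U)+H(S|U')+\beta,\qquad H(Y,Z|U)=H(Z|U)+H(Y|U').$$

Also, $H(Y,Z)\le H(Y)+\log|\mathcal Z|$ and $H(S,B|A,A')=H(S|A)+H(B)$. By (4), the combined value of $r$ is at most $c+I(U';Y)-I(U';S|A)$. The pmf of $(U',A,S,X,Y)$ is admissible for the original channel, which proves the claim for $F^*$.

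On the right side of (6), the first term increases by at most $\log|\mathcal Z|$, the subtracted term increases by $H(B)$, and $H(S,B|U,Y,Z)\le H(S|U,Y)+\beta$. This proves the claim for $G$. For $G_0$, use instead $H(S,B|A,A',\hat S,Y,Z)\le H(S|A,\hat S,Y)+\beta$. ∎

For $N$ swap channels, $c=2N-N+0=N$. All the converses now follow from Propositions 2 and 5.

For achievability in (i), take any $p\in\mathcal P(D,\Gamma)$. Use constant actions and independent uniform inputs on the swap channels, and add their outputs to $U$. This raises $r$ by $N$ and lowers $\Delta$ by $N$. Since $N>\log|\mathcal S|$, the new $\Delta$ is negative, and Proposition 2 applies with $\rho=0$.

### Achievability in (ii) and (iii)

Write $\mathcal S=\{1,\dots,\sigma\}$ and $\mathcal X\subseteq\{0,1\}^\ell$, where $\ell=\lceil\log|\mathcal X|\rceil$. Use $\kappa+1$ blocks of length $n$. For $b\le\kappa$, block $b$ of the given channel is paired with block $b+1$ of the swap channels. The two unpaired parts use fixed actions, inputs and estimates. We describe one pair, indexing both of its blocks by $i=1,\dots,n$.

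*A table and a noiseless link.* Arrange $\sigma\ell$ of the swap channels into $\sigma$ groups of $\ell$. At index $i$, group $S_i$ receives action $1$ and the other groups receive action $0$. The remaining swap channels have a fixed action. These choices are allowed because $S_i$ was generated in the preceding block. They give at most $\sigma^{\kappa n}$ action sequences per message, which meets the constraint for $\rho\ge\log\sigma$.

Let $T_i(s)\in\{0,1\}^\ell$ collect the first output bits of group $s$. The entry $T_i(S_i)$ equals the state word of that group, which we call $B_i$. The encoder controls every other entry. The words $B_i$ are i.i.d. uniform and independent of the actions and states of the given channel.

The encoder also controls the second output word of group $S_i$, and it knows the second output words of the other groups. It therefore controls the modulo-two sum of these $\sigma$ words, as in [12]. Together with the remaining swap channels, this provides a noiseless link of

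$$N_0=N-(\sigma-1)\ell>\ell+\log\sigma\tag{17}$$

bits per use. The table and the link are written after the whole block $Y^n$ has been fed back.

*Rates.* For (ii), fix $p\in\mathcal P(D,\Gamma)$. For (iii), fix a pmf admissible in (7) and set $U=A$. Let $V=(V(1),\dots,V(\sigma))$ be uniform on $(\{0,1\}^\ell)^\sigma$ and independent of all these variables, and define $B=X\oplus V(S)$. Then $B$ is uniform and independent of $(U,S)$, so $(A,S,B)$ has the same pmf as in the actual channel. Furthermore,

$$I(U,V;S,B|A)=I(U;S|A)+I(V;B|U,S)=I(U;S|A)+\ell-H(X|U,S).$$

For small $\eta>0$, put

$$R_1=I(U,V;S,B|A)+\eta,\qquad R_2=H(X|U,S,Y)+\eta.$$

Put $R_3=0$ in case (ii) and $R_3=I(S;\hat S|A,Y)+\eta$ in case (iii). Then

$$R_1+R_2=\ell+I(U;S|A)-I(X;Y|U,S)+2\eta.\tag{18}$$

In both cases $R_1+R_2+R_3\le\ell+\log\sigma+3\eta$, which is less than $N_0$ for small $\eta$ by (17).

*Codebooks.* Generate the following independently.

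- For each $m\in[1,2^{nR_0}]$, draw $a^n(m)$ i.i.d. from $p(a)$. Then draw $2^{nR_1}$ pairs $(u^n,v^n)(m,l)$ from $\prod_ip(u_i|a_i(m))p(v_i)$.
- For each pair of sequences $(u^n,y^n)$, draw $2^{nR_2}$ arrays $w^n(j|u^n,y^n)$. Their entries $w_i(s)\in\mathcal X$ are independent, with pmf $p_{X|U,S,Y}(\cdot|u_i,s,y_i)$. This pmf is arbitrary when the conditioning event has probability zero.
- In case (iii), for each $(a^n,y^n)$, draw $2^{nR_3}$ sequences $\hat s^n(e|a^n,y^n)$ from $\prod_ip(\hat s_i|a_i,y_i)$.

*Encoding.* To send $m$, take the actions $a^n(m)$ on the given channel. In the second phase, proceed as follows.

1. Find $l$ such that $(u^n,v^n)(m,l)$ is typical with $(S^n,B^n)$, and send $X_i=B_i\oplus v_i(S_i)$. The search succeeds with high probability by (T1). Typicality ensures that $X_i\in\mathcal X$ and that $(u^n,S^n,X^n)$ is typical. By (T2), so is $(u^n,S^n,X^n,Y^n)$ with high probability.
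2. After observing $Y^n$, find $j$ such that $w^n=w^n(j|u^n,Y^n)$ satisfies $w_i(S_i)=X_i$ for all $i$. For a typical tuple, each array does so independently with probability
$$\prod_{i=1}^np(X_i|u_i,S_i,Y_i)\ge2^{-n(H(X|U,S,Y)+\delta)}.$$
By the choice of $R_2$, the search succeeds with high probability.
3. Write $T_i(s)=v_i(s)\oplus w_i(s)$ for all $i$ and $s$. This respects the stuck entries, since $v_i(S_i)\oplus w_i(S_i)=v_i(S_i)\oplus X_i=B_i$.
4. In case (iii), find $e$ such that $\hat s^n(e|a^n(m),Y^n)$ is typical with $(a^n(m),S^n,Y^n)$. This succeeds with high probability by (T1).
5. Send $l$, $j$ and, in case (iii), $e$ over the link. Fill its remaining rate $N_0-R_1-R_2-R_3$ with further message bits.

*Decoding.* The decoder reads the link and the table. It looks for the unique $m'$ such that $(u^n(m',l),Y^n)$ is typical and

$$T^n=v^n(m',l)\oplus w^n\big(j\,\big|\,u^n(m',l),Y^n\big).\tag{19}$$

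The true message passes this test when the steps above succeed.

For $m'\ne m$, the codewords of $m'$ are independent of $(l,j,Y^n,T^n)$ and of the arrays. By (T1), the typicality test is passed with probability at most $2^{-n(I(U;Y)-\delta)}$. Given $u^n(m',l)$, the sequence $v^n(m',l)$ is still uniform, so (19) holds with probability $2^{-n\sigma\ell}$. Decoding is therefore reliable for every $R_0<I(U;Y)+\sigma\ell$. If this bound is zero, we take $R_0=0$.

By (17) and (18), the total message rate can be made arbitrarily close to

$$I(U;Y)+\sigma\ell+N_0-R_1-R_2-R_3=N+r+I(X;Y|U,S)-R_3-2\eta.\tag{20}$$

In case (ii), both terminals apply $\phi$ to $u^n(m,l)$. The index $l$ depends only on the message and the states, so this defines a valid $\psi$, and (3) holds.

In case (iii), the decoder outputs $\hat s^n(e|a^n(m),Y^n)$. As $\eta\to0$, (20) becomes

$$N+I(A;Y)+I(X;Y|A,S)-I(S;\hat S|A,Y)=N+I(A,S,X;Y)-I(S;\hat S,Y|A).$$

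In both cases, typicality gives the distortion and cost constraints up to $\delta$, and the unpaired parts contribute $O(1/\kappa)$. Fixing good codebooks and letting $\eta,\delta\to0$ and $\kappa\to\infty$ completes the proof. ∎
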